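\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xb}{\overline{\bf X}}
\newcommand{\ba}{{\bf a}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Dual Path of Sparse Logistic Regression Can Fill a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening rules for sparse logistic regression enclose the dual optimum in a small ball. We ask how many balls of radius $\varepsilon$ are needed to serve all values of the regularization parameter. The dual optima form a curve, which suggests an answer of order $1/\varepsilon$. We show that in the worst case this curve behaves like a surface. With $m$ samples, the fitted probabilities of two samples can come within $2^{-\Omega(m/\log m)}$ of every point of the square $[1/4,3/4]^2$. The exponent is optimal up to the factor $\log m$, and three samples cannot fill a cube to accuracy $o(1/m)$. For polynomially small $\varepsilon$, the worst-case number of balls is $\Theta(m/\varepsilon^2)$. For data of rank $r$, the worst-case length of the curve is $(2m/r)^{\Theta(r)}$, whatever the number of features, and one feature can leave and re-enter the model $(2m/r)^{\Omega(r)}$ times. All lower bounds hold for balanced classes and centered orthonormal features, a setting in which the LASSO is solved by soft thresholding.
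\end{abstract}

\section{Introduction}

The $\ell_1$ regularized logistic regression (LR) is a standard way to fit a classifier and select its features at the same time. A good value of the regularization parameter $\lambda$ is rarely known in advance, so the problem is usually solved for many values of $\lambda$.

Safe screening, introduced by El Ghaoui {\it et al.} \cite{safe}, lowers the cost of doing so. It locates the dual optimum $\theta^*_\lambda$ in a small region, and removes the features whose constraints are slack throughout that region. In \cite{slores}, Wang {\it et al.} proposed the Slores rule for the logistic loss. It rests on a ball that is centered at a known optimum $\theta^*_{\lambda_0}$ and contains $\theta^*_\lambda$. Later regions use variational inequalities \cite{sasvi}, duality gaps \cite{gap} and local curvature \cite{dantas}. In \cite{grid}, Ndiaye {\it et al.} extended earlier path approximations \cite{mairal,giesen} to the logistic loss. Their grids attain a duality gap of $\varepsilon^2$, and hence safe balls of radius $O(\varepsilon)$, with $O(1/\varepsilon)$ points. The constant depends on the data and on the range of $\lambda$.

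Worst-case results are known for other models. The LASSO path for $p$ linearly independent features has at most $(3^p+1)/2$ linear pieces, and this is attained \cite{mairal}. The support vector machine path can also have exponentially many pieces \cite{gartner}. Bolte and Pauwels \cite{bolte}, following Torralba, designed a smooth convex function whose Tikhonov path has infinite length. These results do not determine the size of the dual path when the loss is logistic and only the data can be chosen.

In this paper, we study the number of safe balls that the whole dual path requires, and we prove the following.
\begin{enumerate}
\item Two coordinates of $\theta^*_\lambda$ can fill a fixed square to accuracy $2^{-\Omega(m/\log m)}$, where $m$ is the number of samples. They cannot do better than $2^{-O(m)}$, and three coordinates cannot fill a cube to accuracy $o(1/m)$ (Theorem \ref{thm:square}).
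\item The path is always covered by $1+m/(2\varepsilon^2)$ balls of radius $\varepsilon$. This is sharp up to a constant factor for polynomially small $\varepsilon$, and up to a logarithmic factor for $\varepsilon\geq2^{-m^{1/3}}$ (Theorem \ref{thm:cover}).
\item The worst-case length for rank $r$ is $(2m/r)^{\Theta(r)}$, and a discarded feature can return to the model $(2m/r)^{\Omega(r)}$ times (Theorem \ref{thm:length}).
\end{enumerate}
All our examples have orthonormal features. For such features the LASSO coefficients are monotone in $\lambda$, so no feature returns, and the residual for a response ${\bf y}$ travels at most $\sqrt p\,\|{\bf y}\|_2$. The difference comes from samples with very large margins. They cost almost nothing under the logistic loss, and their dual variables act as free nonnegative variables of a linear program. Our key technical step uses a small number of them to encode exponentially many nested polytopes.

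Several of the ideas have precedents. Steering a path by nested convex sets is the method of \cite{bolte}, and widely separated scales produce the winding central paths of \cite{abgj}. Our recursion combines disjunctive formulations \cite{balas} with the reuse of one polyhedron for several of its images, as in \cite{btn,kaibel}. We re-expand Taylor polynomials down a tree as in the fast multipole method \cite{fmm}.

\section{Basics and Motivations}

In this section, we recall the dual problem and state our question. Let ${\bf x}_1,\ldots,{\bf x}_m\in\R^p$ be samples with labels ${\bf b}\in\{1,-1\}^m$, where both labels occur. The primal problem is
\begin{equation}\tag{LRP$_\lambda$}
\min_{\beta,\beta_0}\ \frac1m\sum_{i=1}^m\log\big(1+e^{-b_i(\langle\beta,{\bf x}_i\rangle+\beta_0)}\big)+\lambda\|\beta\|_1 .
\end{equation}
Let $\Xb$ have rows $b_i{\bf x}_i$, columns $\bar{\bf x}^j$ and rank $r\geq1$. Let $h(t)=-t\log t-(1-t)\log(1-t)$, and write $H(x)=\sum_ih(x_i)$ for a vector $x$ of any length. The dual problem is
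\begin{equation}\tag{LRD$_\lambda$}\label{dual}
V(\lambda)=\max_{\theta\in\mathcal F_\lambda}H(\theta),\qquad
\mathcal F_\lambda=\{\theta\in[0,1]^m:\|\Xb^T\theta\|_\infty\leq m\lambda,\ \langle\theta,{\bf b}\rangle=0\}.
\end{equation}
We use the following standard facts \cite{koh,slores}. For every $\lambda>0$ the maximizer $\theta^*_\lambda$ is unique and lies in $(0,1)^m$. It is constant above a threshold $\lambda_{max}$. A primal optimum $(\beta^*_\lambda,\beta^*_{0,\lambda})$ exists, and every primal optimum satisfies
\begin{equation}\label{kkt}
\nabla H(\theta^*_\lambda)=\Xb\beta^*_\lambda+\beta^*_{0,\lambda}{\bf b},\qquad
[\beta^*_\lambda]_j\neq0\ \Rightarrow\ \langle\theta^*_\lambda,\bar{\bf x}^j\rangle=m\lambda\sign([\beta^*_\lambda]_j).
\end{equation}
Thus $[\theta^*_\lambda]_i$ is the probability that the fitted model gives to the wrong label of sample $i$. Since $h''\leq-4$, for $x$ in the open unit cube and $x'$ in the closed one we have
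\begin{equation}\label{concave}
H(x')\leq H(x)+\langle\nabla H(x),x'-x\rangle-2\|x'-x\|_2^2 .
\end{equation}

By \eqref{kkt}, a ball that contains $\theta^*_\lambda$ lets us discard every feature with $|\langle\theta,\bar{\bf x}^j\rangle|<m\lambda$ on that ball. Let $\mathcal N(\varepsilon)$ be the least number of Euclidean balls of radius $\varepsilon$ that cover the {\it dual path} $\{\theta^*_\lambda:\lambda>0\}$, and let $L$ be the Euclidean length of the path. Then $\mathcal N(\varepsilon)\leq1+L/\varepsilon$. For fixed $\lambda_0$, the ball of \cite[Theorem 2]{slores} has radius $O(1-\lambda/\lambda_0)$, so the path is locally one-dimensional. We ask how large $\mathcal N(\varepsilon)$ and $L$ can be over all data sets.

We call a data set {\it orthonormal} if its classes have equal size and its feature columns have mean zero, have unit norm and are pairwise orthogonal. We say that feature $j$ {\it returns $k$ times} if there are $k$ disjoint intervals of $\lambda$ such that $[\beta^*_\lambda]_j\neq0$ at both ends of each interval, while $\langle\theta^*_\lambda,\bar{\bf x}^j\rangle=0$ somewhere inside it. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

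\section{Estimating the Size of the Dual Path via the Entropy}

In this section, we prove the upper bounds. The function $V$ is nondecreasing with values in $[0,m\log2]$, and the following lemma charges every movement of the path to an increase of $V$.

\begin{lemma}\label{lem:entropy}
Let $0<\mu<\lambda$.

a). We have $\|\theta^*_\lambda-\theta^*_\mu\|_2^2\leq\frac12(V(\lambda)-V(\mu))$.

b). The dual path is continuous, and its length over $[\lambda,2\lambda]$ is at most $\sqrt{V(\lambda)-V(\lambda/2)}$.
\end{lemma}

A long path must therefore spread the increase of $V$ over many dyadic scales of $\lambda$. Part b) of the next theorem shows that only boundedly many scales can matter, however many features there are.

\begin{theorem}\label{thm:upper}
For every data set, the following hold.

a). $\mathcal N(\varepsilon)\leq1+m/(2\varepsilon^2)$.

b). $L\leq11m\binom{m+2r}{r+2}$.

c). For each integer $J\geq1$, the length over $[2^{-J}\lambda_{max},\lambda_{max}]$ is at most $\sqrt{mJ}$.
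\end{theorem}

\begin{proof}
a). Cover $[0,m]$ by $\lceil m/(2\varepsilon^2)\rceil$ intervals of length $2\varepsilon^2$. By Lemma \ref{lem:entropy}, the optima whose entropy lies in one interval form a set of diameter at most $\varepsilon$.

b). Let $Y$ consist of $r$ columns of $\Xb$ that span the largest $r$-dimensional volume. By Cramer's rule, every column of $\Xb$ is a combination of these with coefficients in $[-1,1]$. Hence
\[
\|\Xb^T\theta\|_\infty\leq\|Y^T\theta\|_1\leq r\|\Xb^T\theta\|_\infty .
\]
Consider the polyhedron
\[
\Pi=\Big\{(\theta,u,u')\geq0:\ Y^T\theta=u-u',\ \langle\theta,{\bf b}\rangle=0,\ \textstyle\sum_i\theta_i=1\Big\}.
\]
It has $m+2r$ variables and $r+2$ independent equations, so it has at most $\binom{m+2r}{r+2}$ vertices. For the $j^{th}$ vertex, let $\theta^j$ be its first block and let $\pi_j$ be the sum of its other entries. Then $\|\Xb^T\theta^j\|_\infty\leq\pi_j$.

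Fix $\lambda=2^k$ with $k\in\mathbb Z$, and let $\theta=\theta^*_\lambda$. Let $u$ and $u'$ be the positive and negative parts of $Y^T\theta$. The point $(\theta,u,u')/\|\theta\|_1\in\Pi$ is a convex combination of vertices plus a recession vector. That vector is nonnegative and its first block is zero. So there are $\alpha_j\geq0$ with
\[
\theta=\sum_j\alpha_j\theta^j,\qquad\sum_j\alpha_j\leq m,\qquad\sum_j\alpha_j\pi_j\leq\|Y^T\theta\|_1\leq rm\lambda .
\]
Let $\theta'$ be the sum of the terms with $\pi_j\leq\lambda/2$. Then $0\leq\theta'\leq\theta$ and $\theta'\in\mathcal F_{\lambda/2}$. If no $\pi_j$ exceeds $\lambda/2$, it follows that $V(\lambda)=V(\lambda/2)$. Otherwise, let $\pi$ be the least $\pi_j$ that exceeds $\lambda/2$, so that $\|\theta-\theta'\|_1\leq rm\lambda/\pi$. Since $h$ is subadditive and $h(t)\leq2\sqrt t$,
\[
V(\lambda)-V(\lambda/2)\leq\sum_ih(\theta_i-\theta'_i)\leq2m\sqrt{r\lambda/\pi}.
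\]
By Lemma \ref{lem:entropy}, the length over $[2^k,2^{k+1}]$ is at most $\sqrt{2m}\,(r2^k/\pi)^{1/4}$, where $2^k<2\pi$. The integers $k$ that share one value of $\pi$ thus contribute at most $\sqrt{2m}\,(2r)^{1/4}/(1-2^{-1/4})\leq11m$. Summing over the vertices proves the claim.

c). Sum the bound of Lemma \ref{lem:entropy} over $J$ consecutive dyadic intervals and use the Cauchy--Schwarz inequality.
\end{proof}

Part c) parallels the $\sqrt{\log\kappa}$ length bound for gradient flow on quadratics of condition number $\kappa$ \cite{gupta}. It shows that an exponentially long path needs a doubly exponential range of $\lambda$.

\section{Encoding Many Nested Polytopes with Few Samples}

In this section, we develop two tools for the lower bounds. The first turns a polyhedral cone into a data set. The second builds a small cone with many prescribed slices.

Let $\mathcal Y$ be a finite-dimensional real vector space. We say that a cone $\mathcal Q\subset\mathcal Y\times\R$ has {\it size} $(N,e)$ if
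\[
\mathcal Q=\{(U\xi,\tau(\xi)):\xi\in\R^N_+,\ E\xi=0\},
\]
where $U$ and $\tau$ are linear, $E$ has $e$ rows, and $\tau(\xi)>0$ for every nonzero $\xi\in\R^N_+$ with $E\xi=0$. For $\mu>0$, its {\it slice} $\mathcal Q(\mu)=\{y:(y,\tau)\in\mathcal Q\text{ for some }\tau\leq\mu\}$ is a polytope that contains $0$.

\begin{lemma}\label{lem:data}
Let $\mathcal Q\subset\R^q\times\R$ have size $(N,e)$, and let $x(\mu)$ maximize $H$ over $\mathcal Q(\mu)\cap[0,1]^q$. Fix a finite set $\mathcal M\subset(0,\infty)$, a tolerance $\zeta>0$ and distinct indices $i_1,i_2\leq q$. There are an orthonormal data set with $m=2(q+N+1)$ and $p\leq q+e+1$, and a number $\lambda_1>0$, such that:

a). for $\mu\in\mathcal M$, the first $q$ coordinates of $\theta^*_{\mu\lambda_1}$ are within $\zeta$ of $x(\mu)$;

b). for every $\lambda>0$, $[\beta^*_\lambda]_1$ has the sign of $[\theta^*_\lambda]_{i_2}-[\theta^*_\lambda]_{i_1}$.
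\end{lemma}

For the second tool, we index the slices by words $\ba=a_1\cdots a_n$ over the alphabet $\{0,\ldots,R-1\}$. Suppose that we are given spaces $\mathcal Y_0,\ldots,\mathcal Y_n$ and a point $y_\circ\in\mathcal Y_n$. For $1\leq i\leq n$, suppose that we are also given linear maps $A_{i,j}:\mathcal Y_i\to\mathcal Y_{i-1}$, one for each letter $j$, and a polytope $\mathcal B_i\subset\mathcal Y_i$ with $\nu_i$ vertices, such that
\begin{equation}\label{member}
A_{i+1,a_{i+1}}\cdots A_{n,a_n}y_\circ\in\mathcal B_i\qquad\text{for all words }\ba .
\end{equation}
Let $y_\ba=A_{1,a_1}\cdots A_{n,a_n}y_\circ$, and fix $\alpha>0$. For a linear form $\ell$ on $\mathcal Y_0$, we call the pair $(\ba,\ell)$ {\it admissible} if $\ell(y_\ba)\geq-\alpha$ and
\begin{equation}\label{admissible}
\ell(A_{1,a_1}\cdots A_{i-1,a_{i-1}}A_{i,j}\,y)>0\qquad\text{for all }1\leq i\leq n,\ j<a_i,\ y\in\mathcal B_i .
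\end{equation}
In words, $\ell$ is positive on an enclosure of each subtree that precedes $\ba$.

\begin{lemma}\label{lem:cone}
For any finite family of admissible pairs, there are a cone $\mathcal Q\subset\mathcal Y_0\times\R$ of size
\[
\Big(1+2R\sum_{i=1}^n\nu_i,\ \sum_{i=1}^n(\dim\mathcal Y_i+1)\Big)
\]
and numbers $\tau_\ba\geq1$, strictly increasing in the lexicographic order, such that:

a). $(y_\ba,\tau_\ba)\in\mathcal Q$ for every word $\ba$;

b). $\ell(y)+\alpha\tau/\tau_\ba\geq0$ for every pair $(\ba,\ell)$ in the family and every $(y,\tau)\in\mathcal Q$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, take the ray through $(y_\circ,1)$ and let $\tau_\ba=1$ for the empty word.

Let $n\geq1$. Each pair $(a\ba',\ell)$ in the family gives a pair $(\ba',\ell')$ with $\ell'=\ell\circ A_{1,a}$, which is admissible for the spaces $\mathcal Y_1,\ldots,\mathcal Y_n$. Let $\mathcal Q'$ and $\tau_{\ba'}$ be given by the induction hypothesis for these pairs, and let $\bar\tau=\max\tau_{\ba'}$. Let $\mathcal K$ be the cone generated by $\mathcal B_1\times[1,\bar\tau]$. For numbers $M>1$ and $\Lambda>\bar\tau$ to be chosen, we set $\tau_{a\ba'}=\Lambda^a\tau_{\ba'}$ and
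\[
\mathcal Q=\Big\{\sum_{j=0}^{R-1}(A_{1,j}y_j,\Lambda^j\tau_j)\ :\ (y_j,\tau_j)\in\mathcal K,\ \ \sum_{j=0}^{R-1}M^j(y_j,\tau_j)\in\mathcal Q'\Big\}.
\]
The cone $\mathcal Q'$ is used only once. Writing each $(y_j,\tau_j)$ in terms of the $2\nu_1$ generators of $\mathcal K$ adds $2R\nu_1$ variables and $\dim\mathcal Y_1+1$ equations. The last coordinate $\sum_j\Lambda^j\tau_j$ is nonnegative. If it vanishes, then the new variables vanish, and by induction so do the old ones. Thus $\mathcal Q$ has the stated size.

a). For the word $a\ba'$, take $(y_a,\tau_a)=(y_{\ba'},\tau_{\ba'})$, which lies in $\mathcal K$ by \eqref{member}, and let the other terms be zero.

b). We choose $M$ and $\Lambda$ so that, for every pair $(a\ba',\ell)$, every letter $j$ and all $(y,\tau)\in\mathcal B_1\times[1,\bar\tau]$,
\begin{equation}\label{key}
\ell(A_{1,j}y)+\alpha\Lambda^{j-a}\frac{\tau}{\tau_{\ba'}}\ \geq\ M^{j-a}\Big(\ell'(y)+\alpha\frac{\tau}{\tau_{\ba'}}\Big).
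\end{equation}
For $j=a$ this is an identity. For $j<a$, the left side is at least $\min_{\mathcal B_1}\ell\circ A_{1,j}$, which is positive by \eqref{admissible} and does not depend on $\Lambda$. The right side tends to $0$ uniformly as $M\to\infty$, so we fix a sufficiently large $M$. For $j>a$, the right side is now bounded, and the left side tends to $\infty$ uniformly as $\Lambda\to\infty$. So we fix a sufficiently large $\Lambda$.

By homogeneity, \eqref{key} holds on $\mathcal K$. Apply it to each $(y_j,\tau_j)$ and sum over $j$. The left sides add up to the expression in b). The right sides add up to $M^{-a}$ times the corresponding expression for $(\ba',\ell')$ at a point of $\mathcal Q'$, which is nonnegative.
\end{proof}

\section{The Square-Filling Construction for $\ell_1$ Regularized Logistic Regression}

Let $G(x)=\langle\nabla H(x),x\rangle$. If $G(x)=0$, then by \eqref{concave} the point $x$ maximizes $H$ over the half-space $\langle\nabla H(x),\cdot\rangle\leq0$. We therefore look for a sequence of such points in which each half-space contains all earlier points. A step of length $\varepsilon$ along a level set of $H$ leaves the half-space by only $O(\varepsilon^2)$, and an entropy gain of that order in other coordinates makes up for it. The next lemma provides one curve that gains entropy and one that moves along a level set.

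\begin{lemma}\label{lem:curves}
There are $\kappa>0$ and bounded holomorphic vector-valued maps $\Gamma_0,\Gamma_1$ on the disc $|u|<0.45$ with the following properties. Both send the real points of the disc into a compact subset of an open unit cube. For real $u$,
\[
G(\Gamma_0(u))=G(\Gamma_1(u))=0,\qquad \tfrac{d}{du}H(\Gamma_0(u))=\kappa,\qquad\tfrac{d}{du}H(\Gamma_1(u))=0,\qquad[\Gamma_1(u)]_1=\tfrac12+u .
\]
\end{lemma}

We use $d_0$ copies of $\Gamma_0$ as a clock, and $d_1$ copies of $\Gamma_1$ for each axis of the square. At depth $i$ of the tree of words, we replace the curves by Taylor polynomials of degree $D_i$. Passing to a subsquare then becomes a linear map, so Lemma \ref{lem:cone} applies. With $I=[-\frac14,\frac14]$, the outcome is the following theorem, which is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\geq1$ with the following property. Let $s\geq16$ be a power of two, let $n$, $D_1,\ldots,D_n$ and $d_0\geq d_1$ be positive integers, and let $\delta\in(0,1]$. Assume that
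\begin{equation}\label{conditions}
C_0nd_1\delta\leq d_0\qquad\text{and}\qquad C_0\Delta\leq\delta^2s^{-2n},\quad\text{where }\Delta=d_0\sum_{i=1}^n(\delta2^{-i})^{D_i}.
\end{equation}
Then there is an orthonormal data set with $m\leq C_0(d_0+s^2\sum_iD_i)$ and $p\leq C_0(d_0+\sum_iD_i)$ that has disjoint sets $S_1,S_2$ of $d_1$ samples each, such that:

a). if $I^2$ is divided into $s^n\times s^n$ equal cells, then for each cell center $(w_1,w_2)$ there is a $\lambda>0$ with
\[
\big|[\theta^*_\lambda]_i-\tfrac12-\delta w_l\big|\leq\tfrac18\delta s^{-n}\qquad\text{for all }i\in S_l,\ l=1,2;
\]

b). the first feature returns $s^{n-1}$ times.
\end{theorem}

\section{Consequences for Safe Screening}

We now apply Theorem \ref{thm:main} with three choices of the parameters. The first two have $\delta=1$ and use
\begin{equation}\label{degrees}
D=\lceil\log_2(C_0nd_0s^{2n})\rceil,\qquad D_i=\lceil D/i\rceil .
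\end{equation}
This choice satisfies the second condition in \eqref{conditions}, and $\sum_iD_i\leq n+D(1+\log n)$.

\subsection{Number of Safe Balls}

We say that $d$ samples {\it fill the cube to accuracy $\varepsilon$} if every point of $[\frac14,\frac34]^d$ is within $\varepsilon$, in the maximum norm, of their coordinates in some $\theta^*_\lambda$.

\begin{theorem}\label{thm:square}
a). For all large $m$, there is an orthonormal data set with at most $m$ samples in which two samples fill the square to accuracy $2^{-cm/\log m}$.

b). In any data set with $m$ samples, filling the square to accuracy $\varepsilon$ requires $\varepsilon\geq2^{-Cm}$, and filling the three-dimensional cube requires $\varepsilon\geq1/(512m)$.
\end{theorem}

\begin{proof}
a). Take $s=16$, $\delta=1$, $d_1=1$, $d_0=\lceil C_0n\rceil$ and the degrees \eqref{degrees}. Then $D=O(n)$, the data set has $O(n\log2n)$ samples, and the accuracy is at most $16^{-n}$. Let $n=\lfloor cm/\log m\rfloor$.

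b). We may assume $\varepsilon\leq1$. If $d$ samples fill the cube, then $\mathcal N(\varepsilon)$ cubes of side $4\varepsilon$ cover it, and so $\mathcal N(\varepsilon)\geq(8\varepsilon)^{-d}$. By Theorem \ref{thm:upper}, $\mathcal N(\varepsilon)\leq m/\varepsilon^2$ and $\mathcal N(\varepsilon)\leq(1+11m8^m)/\varepsilon$. Use the first bound for $d=3$ and the second for $d=2$.
\end{proof}

\begin{theorem}\label{thm:cover}
For all large $m$ and $2^{-m^{1/3}}\leq\varepsilon\leq1$, some orthonormal data set with at most $m$ samples has
\[
\mathcal N(\varepsilon)\geq c\,\frac{m}{\varepsilon^2}\cdot\frac{\log m}{\log(m/\varepsilon)} .
\]
In particular, for fixed $K$ and $m^{-K}\leq\varepsilon\leq1$, the worst-case number of balls is $\Theta(m/\varepsilon^2)$.
\end{theorem}

\begin{proof}
Let $s$ be a power of two in $(m^{1/4}/2,m^{1/4}]$, and let $n$ be the least integer with $s^n\geq m/\varepsilon$. Then $n=O(\log(m/\varepsilon)/\log m)$. Take $\delta=1$, $d_0=\lfloor m/(2C_0)\rfloor$, $d_1=\lfloor d_0/(C_0n)\rfloor\geq cm/n$ and the degrees \eqref{degrees}. Since $D=O(m^{1/3})$, the number of samples is at most $m/2+O(m^{5/6}\log m)\leq m$.

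The square $[\frac14,\frac34]^2$ contains a grid of at least $d_1/(64\varepsilon^2)$ points with spacing $4\varepsilon/\sqrt{d_1}$. Each grid point is matched by some $\theta^*_\lambda$, on every coordinate in $S_1\cup S_2$, to within $s^{-n}\leq\varepsilon/(2\sqrt{d_1})$. Two of these optima differ by at least $3\varepsilon/\sqrt{d_1}$ in each of $d_1$ coordinates, so no ball of radius $\varepsilon$ contains both. The matching upper bound is part a) of Theorem \ref{thm:upper}.
\end{proof}

\subsection{Length of the Path and Returning Features}

\begin{theorem}\label{thm:length}
Let $C\leq r\leq m$. The supremum of $L$ over all data sets with at most $m$ samples and rank at most $r$ is $(2m/r)^{\Theta(r)}$. The lower bound holds for an orthonormal data set with $p\leq r$ in which one feature returns at least $(2m/r)^{cr}$ times.
\end{theorem}

\begin{proof}
Theorem \ref{thm:upper} gives $L\leq11m\binom{3m}{r+2}\leq(2m/r)^{Cr}$.

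For the lower bound, let $n=\lfloor r/(1792C_0)\rfloor$, and let $s$ be the largest power of two with $7C_0ns^2\leq m$. Then $s\geq16$ and $s^2\geq64m/r$. Take $d_0=d_1=1$, $D_i=6$ and $\delta=s^{-n/2}/C_0$. Both conditions in \eqref{conditions} hold, because $n\leq s^{n/2}$ and $\Delta\leq\delta^6$. The data set has at most $m$ samples and at most $r$ features. Its path visits $s^{2n}$ points that are pairwise at least $\delta s^{-n}/4$ apart, so $L\geq s^{n/2}/(8C_0)$. Its first feature returns $s^{n-1}$ times. Both quantities are at least $(2m/r)^{cr}$ when $r\geq C$.
\end{proof}

When $m/r$ is a large enough constant, this one feature returns more often than any LASSO path with $r$ linearly independent features has pieces.

\section{Conclusions}

We have shown that the dual path of sparse logistic regression can be two-dimensional down to almost exponentially small scales, and that it is never larger than that. Hence no data-independent bound of the form $\mathrm{poly}(m)/\varepsilon$ holds for the number of safe balls, even for orthonormal features. These are worst-case statements. Our instances use real entries of very different magnitudes, and part c) of Theorem \ref{thm:upper} shows that the path is short over the ranges of $\lambda$ that are usual in practice. We leave open the logarithmic factors in Theorems \ref{thm:square} and \ref{thm:cover}, and the constant in the exponent of Theorem \ref{thm:length}.

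\begin{thebibliography}{99}
\bibitem{abgj} X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. {\it SIAM J. Appl. Algebra Geom.}, 2, 2018.
\bibitem{balas} E. Balas. Disjunctive programming: properties of the convex hull of feasible points. {\it Discrete Appl. Math.}, 89, 1998.
\bibitem{btn} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. {\it Math. Oper. Res.}, 26, 2001.
\bibitem{bolte} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.
\bibitem{dantas} C. F. Dantas, E. Soubies and C. F\'evotte. Expanding boundaries of Gap Safe screening. {\it JMLR}, 22, 2021.
\bibitem{safe} L. El Ghaoui, V. Viallon and T. Rabbani. Safe feature elimination in sparse supervised learning. {\it Pacific J. Optim.}, 8, 2012.
\bibitem{gartner} B. G\"artner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. {\it J. Comput. Geom.}, 3, 2012.
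\bibitem{giesen} J. Giesen, J. M\"uller, S. Laue and S. Swiercy. Approximating concavely parameterized optimization problems. In {\it NIPS}, 2012.
\bibitem{fmm} L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. {\it J. Comput. Phys.}, 73, 1987.
\bibitem{gupta} C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. {\it JMLR}, 22, 2021.
\bibitem{kaibel} V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In {\it IPCO}, 2011.
\bibitem{koh} K. Koh, S.-J. Kim and S. Boyd. An interior-point method for large-scale $\ell_1$-regularized logistic regression. {\it JMLR}, 8, 2007.
\bibitem{sasvi} J. Liu, Z. Zhao, J. Wang and J. Ye. Safe screening with variational inequalities and its application to Lasso. In {\it ICML}, 2014.
\bibitem{mairal} J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In {\it ICML}, 2012.
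\bibitem{gap} E. Ndiaye, O. Fercoq, A. Gramfort and J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. {\it JMLR}, 18, 2017.
\bibitem{grid} E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi. Safe grid search with optimal complexity. In {\it ICML}, 2019.
\bibitem{sagan} H. Sagan. {\it Space-Filling Curves}. Springer, 1994.
\bibitem{slores} J. Wang, J. Zhou, J. Liu, P. Wonka and J. Ye. A safe screening rule for sparse logistic regression. In {\it NIPS}, 2014. arXiv:1307.4145.
\end{thebibliography}

\section*{Appendix}
\appendix

This appendix contains the proofs that were deferred from the main text.

\section{Proof of Lemma \ref{lem:entropy}}

\begin{proof}
Write $z_\lambda=\nabla H(\theta^*_\lambda)$ and $B(\lambda)=m\|\beta^*_\lambda\|_1$. By \eqref{kkt} and feasibility, for all $\lambda,\mu>0$ we have $\langle z_\lambda,\theta^*_\lambda\rangle=\lambda B(\lambda)$ and $\langle z_\lambda,\theta^*_\mu\rangle\leq\mu B(\lambda)$. Thus \eqref{concave} gives
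\begin{equation}\label{two}
V(\mu)\leq V(\lambda)+(\mu-\lambda)B(\lambda)-2\|\theta^*_\lambda-\theta^*_\mu\|_2^2 .
\end{equation}

a). For $\mu<\lambda$, the middle term on the right of \eqref{two} is nonpositive.

b). Adding \eqref{two} to the same inequality with $\lambda$ and $\mu$ exchanged, we obtain
\[
4\|\theta^*_\lambda-\theta^*_\mu\|_2^2\leq(\lambda-\mu)(B(\mu)-B(\lambda)).
\]
So $B$ is nonincreasing and the path is continuous. Take square roots, sum over a partition of $[\lambda,2\lambda]$ and use the Cauchy--Schwarz inequality. This bounds the length by $\frac12\sqrt{\lambda B(\lambda)}$. Finally, \eqref{two} with $\mu=\lambda/2$ gives $\lambda B(\lambda)\leq2(V(\lambda)-V(\lambda/2))$.
\end{proof}

\section{Proof of Lemma \ref{lem:data}}

\begin{proof}
We first make the variables $\xi$ into dual coordinates of negligible entropy. For $\eta>0$, let
\[
\mathcal V=\{(U\xi,\eta\xi):\xi\in\R^N,\ E\xi=0\}\subset\R^{q+N}.
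\]
This subspace has codimension at most $q+e$. Let $g\in\mathcal V$ satisfy $\langle g,(U\xi,\eta\xi)\rangle=\tau(\xi)$ whenever $E\xi=0$. Let $v(\mu)$ be the unique solution of
\begin{equation}\label{limit}
\max\{H(v):v\in\mathcal V\cap[0,1]^{q+N},\ \langle g,v\rangle\leq\mu\}.
\end{equation}
The set $\{\xi\geq0:E\xi=0,\ \tau(\xi)\leq\mu\}$ is compact. On this set, as $\eta\to0$, the constraints $\eta\xi_i\leq1$ become redundant and $H(\eta\xi)\to0$ uniformly. Hence the first $q$ coordinates of $v(\mu)$ tend to the unique maximizer $x(\mu)$. We fix $\eta$ so that the error is at most $\zeta/2$ for all $\mu\in\mathcal M$.

Next we define the features. Let $o\in\R^{q+N}$ have entry $1$ at $i_1$, entry $-1$ at $i_2$ and zeros elsewhere. Its last $N$ entries vanish, so $o\notin\mathcal V$. Choose an orthonormal basis $g_1,\ldots,g_{p-1}$ of $\mathcal V^\perp$ in which $g_1$ is the normalized projection of $o$. Append a zero coordinate to these vectors and to $o$. For small $\omega>0$, let
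\[
g_p=\Big(\omega g,\ \sqrt{1-\omega^2\|g\|_2^2}\Big).
\]
Then $g_1,\ldots,g_p$ are orthonormal, and the projection of $o$ on their span is $\langle o,g_1\rangle g_1+O(\omega)g_p$. Rotate the pair $(g_1,g_p)$ through an angle $O(\omega)$ so that the first vector points along this projection. Let $Z$ be the matrix whose columns are the resulting $p$ vectors. Then $Z^TZ$ is the identity, and $Z^To$ is a positive multiple of the first unit vector. We set
\[
\Xb=\frac1{\sqrt2}\begin{pmatrix}Z\\Z\end{pmatrix},\qquad{\bf b}=\begin{pmatrix}{\bf 1}\\-{\bf 1}\end{pmatrix},\qquad\lambda_1=\frac{\sqrt2\,\omega}{m}.
\]
The feature matrix has blocks $Z/\sqrt2$ and $-Z/\sqrt2$, so the data set is orthonormal. Exchanging the two halves of $\theta$ preserves \eqref{dual}. By uniqueness, $\theta^*_{\mu\lambda_1}=(\vartheta,\vartheta)$, where $\vartheta$ maximizes $H$ over $[0,1]^{q+N+1}$ subject to $\|Z^T\vartheta\|_\infty\leq\omega\mu$.

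a). The point $(v(\mu),0)$ is feasible for this problem, because $\|Z^T(v(\mu),0)\|_2=\omega\langle g,v(\mu)\rangle\leq\omega\mu$. Conversely, let $(v,t)$ be feasible, where $t$ is the last coordinate. Then $v$ is within $O(\omega)$ of $\mathcal V$, and
\[
\omega\langle g,v\rangle+t\sqrt{1-\omega^2\|g\|_2^2}\leq(1+O(\omega))\,\omega\mu .
\]
Since $t\geq0$ and $v$ is bounded, we get $\langle g,v\rangle\leq(1+O(\omega))\mu$ and $t=O(\omega)$. So every limit point of $\vartheta$ as $\omega\to0$ has the form $(v,0)$, where $v$ is feasible for \eqref{limit} and $H(v)\geq H(v(\mu))$. Thus $\vartheta\to(v(\mu),0)$, and a sufficiently small $\omega$ works for all $\mu\in\mathcal M$.

b). Take the inner product of the first identity in \eqref{kkt} with $(o,o)$, which is orthogonal to ${\bf b}$. This gives
\[
2\big(h'([\theta^*_\lambda]_{i_1})-h'([\theta^*_\lambda]_{i_2})\big)=\sqrt2\,\langle Z^To,\beta^*_\lambda\rangle .
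\]
The right side is a positive multiple of $[\beta^*_\lambda]_1$, and $h'$ is strictly decreasing.
\end{proof}

\section{Proof of Lemma \ref{lem:curves}}

\begin{proof}
Let $x_1=1/4$, so that $x_1h'(x_1)>0$. The function $xh'(x)$ goes from $0$ to $-\infty$ on $[1/2,1)$. Hence there is $x_2\in(1/2,1)$ with $G(x_1,x_2)=0$. Let $H_0=H(x_1,x_2)$. At this point, the Jacobian determinant of $(H-H_0,G)$ is
\[
h'(x_1)\,x_2h''(x_2)-h'(x_2)\,x_1h''(x_1),
\]
which is negative because $h'(x_1)>0>h'(x_2)$ and $h''<0$. So $(H-H_0,G)$ has a bounded holomorphic inverse $\Xi$ near $0\in\mathbb C^2$, which sends real points into a compact subset of $(0,1)^2$.

Let $\Gamma_0(u)=\Xi(\kappa u,0)$ for a sufficiently small $\kappa>0$. To define $\Gamma_1$, write $x=\frac12+u$. The functions $h(x)$ and $xh'(x)$ are holomorphic and bounded for $|u|<0.45$. For a sufficiently large integer $J$, let $\Gamma_1(u)$ consist of $x$ followed by $J$ copies of $\Xi(-h(x)/J,-xh'(x)/J)$. Then $H(\Gamma_1(u))=JH_0$ and $G(\Gamma_1(u))=0$.
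\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In this proof, the constants $C$ and $C_1$ depend only on the curves of Lemma \ref{lem:curves}. We put $\sigma=c_1\delta$. The constant $c_1\in(0,1]$ is chosen after $C_1$, and $C_0$ is chosen last.

\subsection{The Target Points}

Let $R=s^2$. Divide $I^2$ into $s\times s$ cells, and list their centers $u_0,\ldots,u_{R-1}$ in Hilbert's order \cite{sagan}. In this order, each aligned run of $4^k$ cells fills a square of side $2^k$ cells, and consecutive such squares share an edge. Taking the least $k$ with $4^k\geq|a-j|$ gives
\begin{equation}\label{hilbert}
\|u_a-u_j\|_\infty\leq2\sqrt{|a-j|}/s .
\end{equation}
We add a time variable $t$ and write $v=(t,w)=(t,w_1,w_2)$. Let $\gamma_i=\frac1{4n}+R^{-i}$, so that $\prod_{i=1}^n(1-\gamma_i)\geq\frac12$. Define
\[
\varphi_{i,j}(t,w)=\Big(\frac{2j+1-R}{4R}+\frac{1-\gamma_i}{R}\,t,\ \ u_j+\frac ws\Big).
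\]
Each of the three components is an affine function of one variable that maps $I$ into $I$ and has slope at most $1/16$. For a word $\ba$, let $v_\ba=\varphi_{1,a_1}\circ\cdots\circ\varphi_{n,a_n}(0)$. The last two coordinates of $v_\ba$ range over all centers of the $s^n\times s^n$ grid.

Let $\Phi(v)\in\R^q$ consist of $d_0$ copies of $\Gamma_0(\sigma t)$, $d_1$ copies of $\Gamma_1(\delta w_1)$ and $d_1$ copies of $\Gamma_1(\delta w_2)$. Then $q\leq Cd_0$. Let $S_l$ index the first coordinates of the copies of $\Gamma_1(\delta w_l)$. Finally, let
\[
x_\ba=\Phi(v_\ba),\qquad\ell_\ba(x)=-\langle\nabla H(x_\ba),x\rangle .
\]
By Lemma \ref{lem:curves}, $\ell_\ba(x_\ba)=0$, and the coefficients of $\ell_\ba$ are bounded by $C$.

\subsection{The Linear Maps}

For a power series $f=\sum_kf_kv^k$, with multi-indices $k$, let $|f|_\rho=\sum_k|f_k|\rho^{|k|}$. This norm is submultiplicative. Hence $|f\circ\varphi|_\rho\leq|f|_{\rho'}$ if every component of $\varphi$ has $|\cdot|_\rho\leq\rho'$. Truncation at degree $D$ does not increase $|f|_\rho$. For $\rho\geq1$, it changes $f$ by at most $\rho^{-D}|f|_\rho$ in the norm $|\cdot|_1$.

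Let $\mathcal P_i$ be spanned by $1$ and the monomials $t^k,w_1^k,w_2^k$ with $1\leq k\leq D_i$. If $f$ is a sum of power series in one variable each, let $T_{i,j}f\in\mathcal P_i$ be the truncation of $f\circ\varphi_{i,j}$ at degree $D_i$. Let $\mathcal Y_0=\R^q$, and for $i\geq1$ let $\mathcal Y_i$ be the dual space of $\mathcal P_i$. We define
\[
A_{1,j}y=y(T_{1,j}\Phi)\ \text{ coordinatewise},\qquad(A_{i,j}y)(f)=y(T_{i,j}f)\ \text{ for }i\geq2,\qquad y_\circ(f)=f(0).
\]
Let $\mathcal B_i$ be the set of $y\in\mathcal Y_i$ such that $y(1)=1$, $y(t)\in I$, and the absolute values of $y$ on the remaining monomials sum to at most $1$. It is the product of a segment and a cross-polytope, so $\nu_i\leq12D_i$. Also $|y(f)|\leq|f|_1$ for $y\in\mathcal B_i$ and $f\in\mathcal P_i$.

The operators $T_{i,j}$ fix constants and do not increase $|\cdot|_{1/4}$. So the functional in \eqref{member} takes the value $1$ at $1$, and has absolute value at most $4^{-k}$ on each monomial of degree $k$. Since $3\sum_{k\geq1}4^{-k}=1$, condition \eqref{member} holds.

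We next bound the truncation error. Let $\rho_0=4/(9\delta)$, and let $\rho_i=2^i/\delta$ for $i\geq1$. Each component of $\varphi_{i,j}$ has $|\cdot|_{\rho_i}\leq\frac14+\frac{\rho_i}{16}\leq\rho_{i-1}$ and $|\cdot|_1\leq1$. By the first bound, when we apply $T_{1,j_1},T_{2,j_2},\ldots$ to $f$ in turn, the $i^{th}$ truncation makes an error of at most $\rho_i^{-D_i}|f|_{\rho_0}$ in $|\cdot|_1$. By the second bound, later compositions do not enlarge this error. Therefore
\begin{equation}\label{trunc}
\big|T_{i,j_i}\cdots T_{1,j_1}f-f\circ\varphi_{1,j_1}\circ\cdots\circ\varphi_{i,j_i}\big|_1\leq|f|_{\rho_0}\,\Delta/d_0 .
\end{equation}
Since $4/9<0.45$, Cauchy's estimates show that each coordinate of $\Phi$ has $|\cdot|_{\rho_0}\leq C$. Applying \eqref{trunc} to these coordinates and evaluating at $0$, we obtain
\begin{equation}\label{close}
\|y_\ba-x_\ba\|_1\leq C\Delta .
\end{equation}
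In particular, $\ell_\ba(y_\ba)\geq-\alpha$ for all words, with $\alpha=C\Delta$.

\subsection{Admissibility}

We now check \eqref{admissible} for the pair $(\ba,\ell_\ba)$. Write $v_\ba=(t^*,w_1^*,w_2^*)$ and $f=\ell_\ba\circ\Phi$, so that $|f|_{\rho_0}\leq Cd_0$.

Let $\Gamma$ be $\Gamma_0$ or $\Gamma_1$, and let $u^*\in I$. By Lemma \ref{lem:curves}, the function $u\mapsto-\langle\nabla H(\Gamma(u^*)),\Gamma(u)\rangle$ vanishes at $u^*$. Its derivative there is $-\kappa$ for $\Gamma_0$ and $0$ for $\Gamma_1$. Hence
\begin{equation}\label{expand}
f=\kappa d_0\sigma(t^*-t)+d_0\sigma^2(t-t^*)^2\chi_0(\sigma t)+d_1\delta^2\sum_{l=1}^2(w_l-w_l^*)^2\chi_l(\delta w_l),
\end{equation}
where each $\chi_l$ is holomorphic for $|u|<0.45$. By the maximum principle, $\chi_l$ is bounded there by $C$, and so $|\chi_l|_{4/9}\leq C$.

Fix $i$ and a letter $j<a_i$. Let $k=a_i-j$, and let
\[
\varphi=(\varphi^0,\varphi^1,\varphi^2)=\varphi_{1,a_1}\circ\cdots\circ\varphi_{i-1,a_{i-1}}\circ\varphi_{i,j}.
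\]
Its components have $|\cdot|_1\leq\frac14+\frac1{16}<\frac49$. Before the first $i-1$ maps are applied, the point $v_\ba$ lies in $\varphi_{i,a_i}(I^3)$. The time centers of $\varphi_{i,j}$ and $\varphi_{i,a_i}$ are $k/(2R)$ apart, and their spatial centers satisfy \eqref{hilbert}. It follows that
\begin{equation}\label{near}
|t^*-\varphi^0|_1\leq2kR^{-i},\qquad|w_l^*-\varphi^l|_1\leq4\sqrt k\,s^{-i}\quad(l=1,2).
\end{equation}
The two time intervals have half-length $(1-\gamma_i)/(4R)$, so the gap between them is $(k-1+\gamma_i)/(2R)$. The first $i-1$ maps scale time by at least $\frac12R^{1-i}$. Thus
\begin{equation}\label{timegap}
t^*-\varphi^0(t)\geq W/4\quad\text{for all }t\in I,\qquad\text{where }W=(k-1+\gamma_i)R^{-i}.
\end{equation}
Moreover,
\begin{equation}\label{compare}
k^2R^{-2i}\leq2W,\qquad kR^{-i}\leq4nW .
\end{equation}
For $k=1$ these follow from the definition of $\gamma_i$. For $k\geq2$ they follow from $k\leq2(k-1)$ and $kR^{-i}\leq1$.

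Let $F=T_{i,j}T_{i-1,a_{i-1}}\cdots T_{1,a_1}f$. The left side of \eqref{admissible} equals $y(F)$. By \eqref{conditions}, we have $\Delta\leq d_1\delta^2kR^{-i}$. Combining \eqref{trunc}, \eqref{expand}, \eqref{near} and \eqref{compare}, we get
\[
\big|F-\kappa d_0\sigma(t^*-\varphi^0)\big|_1\leq C\big(d_0\sigma^2k^2R^{-2i}+d_1\delta^2kR^{-i}+\Delta\big)\leq C_1W\big(d_0\sigma^2+nd_1\delta^2\big).
\]
Let $y\in\mathcal B_i$. Since $\varphi^0$ is affine and $y(t)\in I$, \eqref{timegap} gives $y(t^*-\varphi^0)\geq W/4$. We choose $c_1=\min\{1,\kappa/(8C_1)\}$ and conclude that
\[
y(F)\geq W\Big(\frac{\kappa d_0\sigma}4-C_1d_0\sigma^2-C_1nd_1\delta^2\Big)\geq W\delta\Big(\frac{\kappa c_1d_0}8-C_1nd_1\delta\Big).
\]
By \eqref{conditions}, this is positive once $C_0>8C_1/(\kappa c_1)$. So all pairs $(\ba,\ell_\ba)$ are admissible.

\subsection{The Data Set}

Apply Lemma \ref{lem:cone} to these pairs. Then $y_\ba\in\mathcal Q(\tau_\ba)$, and $\ell_\ba\geq-\alpha$ on $\mathcal Q(\tau_\ba)$. Since $\Delta\leq1/C_0$, for large $C_0$ the bound \eqref{close} keeps the coordinates of $y_\ba$ in a fixed compact subinterval of $(0,1)$. Hence $H(y_\ba)\geq H(x_\ba)-C\Delta$. Let $\hat x$ maximize $H$ over $\mathcal Q(\tau_\ba)\cap[0,1]^q$. By \eqref{concave} and $\ell_\ba(x_\ba)=0$,
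\[
H(x_\ba)-C\Delta\leq H(\hat x)\leq H(x_\ba)+\alpha-2\|\hat x-x_\ba\|_2^2 .
\]
By \eqref{conditions}, this gives $\|\hat x-x_\ba\|_2\leq\delta s^{-n}/16$ for large $C_0$.

Now apply Lemma \ref{lem:data} with $\mathcal M=\{\tau_\ba\}$, $\zeta=\delta s^{-n}/16$, $i_1\in S_1$ and $i_2\in S_2$. We have $q\leq Cd_0$, $N\leq1+24s^2\sum_iD_i$ and $e=\sum_i(3D_i+2)$, which give the bounds on $m$ and $p$. The coordinates of $x_\ba$ in $S_l$ equal $\frac12+\delta w_l^*$, so part a) holds with $\lambda=\tau_\ba\lambda_1$.

For part b), consider the $s^{n-1}$ cells of depth $n-1$ that lie along the diagonal $w_1=w_2$. They correspond to disjoint lexicographic intervals of words, and hence to disjoint intervals of $\lambda$. Each of these cells contains a center with $w_1-w_2\geq s^{-n}/2$ and a center with $w_2-w_1\geq s^{-n}/2$. By part a) and Lemma \ref{lem:data}, $[\beta^*_\lambda]_1$ has opposite signs at the two corresponding parameters. By \eqref{kkt} and the continuity of the path, $\langle\theta^*_\lambda,\bar{\bf x}^1\rangle$ vanishes between them. This completes the proof. \qed

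\end{document}
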